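# Sharp SNR Thresholds for the Error Floor of Sparse Recovery under Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a sparse signal $\mathbf x_0\in\mathbb R^n$ from $\mathbf y=\mathbf H\mathbf x_0+\sigma\mathbf z\in\mathbb R^m$, where the iid Gaussian matrix $\mathbf H$ is seen only through independent additive iid errors of finite variance. The signal has iid entries with all moments finite, and $m/n$ tends to a constant outside a countable exceptional set. When the signal-to-noise ratio (SNR) is $o(n)$, we show that for every error distribution the minimum mean squared error tends to an explicit positive floor. We then locate the end of this floor in two cases. For lattice-valued errors and a finite lattice signal alphabet, the floor is unchanged up to $\mathrm{SNR}=c_*n$, with $c_*$ explicit, and exact recovery is possible beyond it. When the non-zero signal entries have a bounded density, the floor lasts up to $\mathrm{SNR}=e^{2\rho_*n}$, with a sharp and possibly infinite exponent $\rho_*$. The lower bounds hold for all estimators. The matching estimators use exhaustive search.

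## 1. Introduction

A receiver that observes $\mathbf y=\mathbf H\mathbf x_0+\sigma\mathbf z$ often knows only an estimate of the measurement matrix,
$$\mathbf A=\gamma\mathbf H+\epsilon\boldsymbol\Omega,\qquad \gamma^2+\epsilon^2=1. \tag{1}$$
The error $\boldsymbol\Omega$ multiplies the signal, so its effect does not fade as $\sigma\to0$. One therefore expects an *error floor*.

Early studies of matrix uncertainty gave order-wise guarantees [2, 3] and lower bounds of Cramér–Rao type [4]. For Gaussian $\mathbf H$ and $\boldsymbol\Omega$, Alrashdi, Ben Atitallah, Al-Naffouri and Alouini [1] found the limiting mean squared error (MSE) and support recovery rates of the LASSO. Parker, Cevher and Schniter [5] treated the matrix error as extra Gaussian noise in message passing. Krzakala, Mézard and Zdeborová [6] predicted the optimal MSE for Gaussian errors by the replica method. In that case the extra noise is exactly Gaussian, and the problem essentially reduces to the known-matrix problem solved in [7, 8].

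These results do not say how far the LASSO can be improved when $\boldsymbol\Omega$ is not Gaussian. A central limit theorem in Wasserstein distance controls Lipschitz estimators, as in [9], but not all estimators. Discrete errors have been corrected when they affect few rows [10], whereas in (1) they may affect every entry.

In this work, we prove that the Gaussian approximation gives the optimal MSE for every error law when $\mathrm{SNR}=o(n)$. We show that this range is best possible. For the sparse Bernoulli signals simulated in [1] and $\pm1$ errors, the optimal MSE drops from the floor to zero at an explicit multiple of $n$. For non-zero entries with a bounded density, we find the exact exponential SNR at which the drop occurs, if it occurs at all. To our knowledge, neither threshold was known.

Several ideas come from elsewhere. Arithmetic structure is used in [11] for regression with a known matrix. Reducing our measurements modulo a lattice gives samples of the type studied in continuous learning with errors [12], and we use them as a Slepian–Wolf hash [13]. The continuous case is related to hidden subset sums [14] and to subset-sum hashing [15]. Bounding the MSE through the information in additional measurements follows [8].

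## 2. Problem Setup

### 2.1. Performance Metrics

We optimize the two metrics of [1] over all estimators based on $(\mathbf y,\mathbf A)$. Estimators know the distributions in the model.

**Mean squared error:** $\mathrm{MMSE}_n=\min_{\hat{\mathbf x}}\frac1n\mathbb E\|\hat{\mathbf x}-\mathbf x_0\|^2$.

**Support recovery:** With $S=S(\mathbf x_0)$ the support, the support error rate is $\mathrm{SER}_n=\min_{\hat S}\frac1n\mathbb E|\hat S\triangle S|$. It counts both on-support and off-support errors.

### 2.2. Working Assumptions

Fix $\epsilon,\kappa\in(0,1)$, take $\gamma>0$, and let $m/n\to\delta\in(0,\infty)$. The following objects are independent.

- The entries of $\mathbf x_0$ are iid copies of $X$. This variable is zero with probability $1-\kappa$ and is otherwise drawn from $p_{X_0}$. The law $p_{X_0}$ has no atom at zero, second moment one, and all moments finite. Thus $k=|S|$ is binomial, rather than fixed as in [1].
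- The entries of $\mathbf G=\sqrt n\,\mathbf H$ are iid copies of $G\sim\mathcal N(0,1)$.
- The entries of $\mathbf W=\sqrt n\,\boldsymbol\Omega$ are iid copies of an arbitrary $W$ with mean zero and variance one.
- The vector $\mathbf z$ is standard Gaussian.

The noise level $\sigma=\sigma_n>0$ tends to a limit $\sigma_\infty\in[0,\infty)$, and $\mathrm{SNR}=\kappa/\sigma^2$.

### 2.3. Notation

Logarithms are natural. We write $\mathsf H$, $\mathsf H_d$ and $\mathsf H_b$ for Shannon, differential and binary entropy, and $\varphi_\lambda$ for the density of $\mathcal N(0,\lambda\mathbf I)$. The variable $Z$ is an independent standard Gaussian. Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one.

Let $U=\gamma G+\epsilon W$, and put
$$f(U)=\mathbb E[G|U],\qquad v=\mathbb E(G-f(U))^2,\qquad \Delta=\kappa v+\sigma_\infty^2,\qquad s=\frac{1-v}{\Delta}.$$
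Conditioning on $U=u$ reweights the law of $W$ by $\exp(-(u-\epsilon w)^2/2\gamma^2)$. Hence the posterior and prior of $W$ are equivalent, $f$ is continuous, and $v>0$. Also $v\le\epsilon^2$, with equality for Gaussian $W$.

With $I_X(r)=I(X;\sqrt rX+Z)$, define
$$J(\alpha)=\sup_{r\ge0}\Big\{I_X(r)-\frac{r\alpha}2\Big\},\qquad \mathcal I(\delta)=\min_{0\le\alpha\le\kappa}\Big\{J(\alpha)+\frac\delta2\log(1+s\alpha)\Big\}. \tag{2}$$
**We assume throughout that the minimizer $\mathcal E$ is unique.** Since $\mathcal I$ is concave, this excludes at most countably many $\delta$, and $\mathcal I'(\delta)=\frac12\log(1+s\mathcal E)$.

We have $\mathcal E>0$. This is clear if $J(0)=\infty$. Otherwise fix $R>\delta s$ and use $J(\alpha)\le\max\{I_X(R),J(0)-R\alpha/2\}$ together with $I_X(R)<J(0)$. For a finite alphabet it follows that $\mathcal I(\delta)<J(0)=\mathsf H(X)$.

## 3. Main Results

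The first theorem limits every estimator, including the LASSO with any tuning.

**Theorem 1 (The error floor).** *Under the assumptions of Section 2, $\limsup_n\mathrm{MMSE}_n\le\mathcal E$. If $n\sigma^2\to\infty$, then*
$$\mathrm{MMSE}_n\to\mathcal E,\qquad \liminf_n\mathsf H_b(\mathrm{SER}_n)\ge\mathsf H\big(\mathbb 1_{X\ne0}\,\big|\,\sqrt{\delta s}X+Z\big)>0. \tag{3}$$

Let $g_\beta$ be the density of $\beta Z$ modulo one, and let
$$\mathrm{Cap}(\beta)=\int_0^1g_\beta\log g_\beta .$$
This is the capacity of the modulo-one Gaussian channel. It decreases continuously and strictly from $\infty$ to $0$.

**Theorem 2 (Lattice signals).** *Assume in addition that $X$ takes finitely many values in $a\mathbb Z$ and $W$ takes values in $w_0+d\mathbb Z$, with $a$ and $d$ maximal. Put $b=\epsilon ad$, and let $\sigma=\beta b/(\gamma\sqrt n)$ for a fixed $\beta>0$. Then*
$$\tfrac1nI(\mathbf x_0;\mathbf y|\mathbf A)\to\min\{\mathsf H(X),\ \mathcal I(\delta)+\delta\,\mathrm{Cap}(\beta)\}.$$
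*Let $\beta_*$ be the unique solution of*
$$\delta\,\mathrm{Cap}(\beta_*)=\mathsf H(X)-\mathcal I(\delta).$$

*(a) If $\beta>\beta_*$, then $\mathrm{MMSE}_n\to\mathcal E$.*

*(b) If $\beta<\beta_*$, some estimator satisfies $\hat{\mathbf x}=\mathbf x_0$ w.h.p.*

The critical SNR is therefore $c_*n$, with $c_*=\kappa\gamma^2/(b\beta_*)^2$. For $\{0,1\}$ signals, $\mathrm{SER}_n\ge\mathrm{MMSE}_n$, so this is also the threshold for support recovery.

Next, let $h=\mathsf H(W)-I(W;U)\in(0,\infty]$, where $\mathsf H(W)=\infty$ unless $W$ is discrete. This is the entropy left in one matrix error after $\mathbf A$ is seen. Define
$$\rho_*=\frac{\delta\kappa}{\delta-\kappa}\,h\quad\text{if }\delta>\kappa,\qquad \rho_*=\infty\quad\text{otherwise}.$$

**Theorem 3 (Continuous signals).** *In addition to the assumptions of Section 2, let $p_{X_0}$ have a bounded density, and let $\sigma=e^{-\rho n}$ with $0<\rho<\infty$.*

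*(a) If $\rho<\rho_*$, then (3) holds.*

*(b) If $\rho>\rho_*$, then for each $\rho'\in(0,\rho)$ some estimator w.h.p. recovers $S$ exactly and satisfies $\|\hat{\mathbf x}-\mathbf x_0\|\le e^{-\rho'n}$.*

Both recovery statements extend to smaller noise, including $\sigma=0$, because the receiver can add noise.

## 4. Numerical Example

Take the parameters $\kappa=0.1$, $\delta=0.8$ and $\epsilon^2=0.2$ from [1], and let $W=\pm1$.

For a $\{0,1\}$ signal, $b=\gamma$ and so $\beta^2=n\sigma^2$. Reduction modulo one does not increase differential entropy. At $\mathrm{SNR}=4n$ this gives
$$\delta\,\mathrm{Cap}(\beta)\ge-0.4\log(2\pi e\cdot0.025)>0.34>\mathsf H(X).$$
Exact recovery is then possible w.h.p., although every entry of $\mathbf A$ is corrupted.

Now let the non-zero entries be Gaussian. Since $0\le I(W;U)\le-\log\gamma$, we get $0.066<\rho_*<0.080$. With the same matrix errors, the full floor is still present at $\mathrm{SNR}=e^{0.13n}$.

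## 5. Proofs

### 5.1. The reference model and known results

The matrix $\mathbf M=\mathbb E[\mathbf H|\mathbf A]$ has iid centered entries distributed as $f(U)/\sqrt n$. By Jensen's inequality, $f(U)$ has all moments, and all moments of the operator norm $\|\mathbf M\|$ are bounded. The *reference model* is
$$\tilde{\mathbf y}=\mathbf M\mathbf x_0+\sqrt\Delta\,\tilde{\mathbf z},$$
with $\tilde{\mathbf z}$ standard Gaussian and independent of $(\mathbf x_0,\mathbf A)$. We use four published results.

**(R1)** [7, Supplement, Theorems 1 and 2]. In the reference model, $\frac1nI(\mathbf x_0;\tilde{\mathbf y}|\mathbf A)\to\mathcal I(\delta)$ for every $\delta$. If the minimizer in (2) is unique, a posterior sample $\mathbf x$ satisfies $|\mathbf x^T\mathbf x_0|/n\to\kappa-\mathcal E$ in probability. These theorems allow non-Gaussian iid matrices with a finite third moment.

**(R2)** [16]. For independent centered $\xi_j$ of total variance $B$, the quadratic Wasserstein distance satisfies $\mathcal W_2^2(\sum\xi_j,\mathcal N(0,B))\le C\sum\mathbb E\xi_j^4/B$.

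**(R3)** [17, Proposition 2]. If $\mathbf v$ is independent of $\tilde{\mathbf z}$, the density $q$ of $\mathbf v+\sqrt\Delta\tilde{\mathbf z}$ satisfies $\|\nabla\log q(\mathbf y)\|\le(3\|\mathbf y\|+4\mathbb E\|\mathbf v\|)/\Delta$.

**(R4)** [18]. An $m\times n$ matrix with iid centered entries satisfies $\mathbb E\|\mathbf B\|\le C\sqrt{m+n}\,(\mathbb EB_{11}^4)^{1/4}$.

We will also split off a small part of the Gaussian matrix:
$$\mathbf G=\sqrt{1-\theta^2}\,\mathbf G^0+\theta\mathbf Z, \tag{4}$$
where $\mathbf G^0$ and $\mathbf Z$ are independent standard Gaussian matrices.

### 5.2. Comparison with the reference model

Let $D_n$ be the relative entropy of the law of $(\mathbf x_0,\mathbf A,\mathbf y)$ with respect to that of $(\mathbf x_0,\mathbf A,\tilde{\mathbf y})$. The measurements are independent given $(\mathbf x_0,\mathbf A)$, so
$$D_n=m\Big[\tfrac12\log(2\pi\Delta)+\frac{\kappa v+\sigma^2}{2\Delta}-\mathsf H_d(y_1|\mathbf x_0,\mathbf A)\Big]. \tag{5}$$

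**Lemma 1.** *The two models can be coupled, with the same $(\mathbf x_0,\mathbf A)$, so that $\mathbb E\|\mathbf y-\tilde{\mathbf y}\|^2=o(n)$. Moreover $D_n\le C/\sigma^2+o(n)$, and $D_n=O(1)$ if $\sigma$ is constant.*

*Proof.* Let $\mathbf r=(\mathbf H-\mathbf M)\mathbf x_0$. Given $(\mathbf x_0,\mathbf A)$, each $r_i$ is a sum of independent centered terms. Their total variance $B$ satisfies $\mathbb E(B-\kappa v)^2=O(1/n)$, and the expected sum of their fourth moments is $O(1/n)$.

Use (R2) when $B\ge\kappa v/2$, and the bound $\mathcal W_2^2\le B+\kappa v$ otherwise. The conditional law of $r_i$ then has expected squared distance $O(1/n)$ from $\mathcal N(0,\kappa v)$. Coupling row by row proves the first claim.

By convexity, $D(\mu*\varphi_{\sigma^2}\|\mu'*\varphi_{\sigma^2})\le\mathcal W_2^2(\mu,\mu')/2\sigma^2$. This gives $D_n\le C/\sigma^2$ when $\Delta$ is replaced by $\kappa v+\sigma^2$. By (5), that replacement costs $o(n)$, and nothing if $\sigma$ is constant. ∎

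Let $R_t$ consist of $\lfloor tn\rfloor$ further reference measurements of $\mathbf x_0$, together with their fresh matrix rows.

**Lemma 2.** *For $t\ge0$ and any function $T$ of $\mathbf x_0$,*
$$-o(n)\le I(T;\mathbf y,R_t|\mathbf A)-I(T;\tilde{\mathbf y},R_t|\mathbf A)\le D_n+o(n).$$

*Proof.* Append the extra rows to both models. Let $q(\cdot)$ and $q(\cdot|T)$ be the reference densities given $\mathbf A$. Then
$$I(T;\mathbf y|\mathbf A)=\mathbb E\log\frac{q(\mathbf y|T)}{q(\mathbf y)}+D'-D''.$$
Here $D'$ and $D''$ are the relative entropies between the two models for $(T,\mathbf A,\mathbf y)$ and for $(\mathbf A,\mathbf y)$. Data processing gives $0\le D''\le D'\le D_n$. By (R3), Lemma 1 and Cauchy–Schwarz, replacing $\mathbf y$ by $\tilde{\mathbf y}$ in the expectation costs $o(n)$. ∎

**Lemma 3.** *Suppose that for all small $t>0$,*
$$I(\mathbf x_0;R_t|\mathbf y,\mathbf A)\ge n[\mathcal I(\delta+t)-\mathcal I(\delta)]-o(n). \tag{6}$$
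*Then $\liminf\mathrm{MMSE}_n\ge\mathcal E$. If $D_n=o(n)$, then both (6) and the support bound in (3) hold.*

*Proof.* A new measurement can be predicted with squared error $\Delta+(1-v)\mathrm{MMSE}_n$, and the new measurements are independent given $\mathbf x_0$. The Gaussian maximum entropy bound therefore gives
$$I(\mathbf x_0;R_t|\mathbf y,\mathbf A)\le\frac{tn}2\log(1+s\,\mathrm{MMSE}_n).$$
Let $n\to\infty$ and then $t\to0$, and use the formula for $\mathcal I'(\delta)$.

If $D_n=o(n)$, Lemma 2 and (R1) give (6). Fano's inequality, Lemma 2 with $T=S$, and the chain rule give
$$n\mathsf H_b(\mathrm{SER}_n)\ge\mathsf H(S|\tilde{\mathbf y},\mathbf A)-o(n)\ge\sum_j\mathsf H\big(\mathbb 1_{j\in S}\,\big|\,\tilde{\mathbf y},\mathbf A,(x_{0l})_{l\ne j}\big)-o(n).$$
Term $j$ is a scalar Gaussian channel whose SNR is $\sum_iM_{ij}^2/\Delta\to\delta s$. ∎

### 5.3. Proof of Theorem 1

The lower bounds follow from Lemmas 1 and 3.

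For the upper bound, add noise to reach a constant level slightly above $\sigma_\infty$. Keep $\lfloor\delta'n\rfloor$ rows, with $\delta'$ slightly below $\delta$ and chosen so that the corresponding minimizer $\mathcal E'$ is unique. By uniqueness of $\mathcal E$, we can make $\mathcal E'$ arbitrarily close to $\mathcal E$.

Draw $K$ samples $\mathbf x^1,\dots,\mathbf x^K$ from the reference posterior for these rows. In the reference model, these samples and $\mathbf x_0$ are exchangeable. After division by $n$, their squared norms tend to $\kappa$, and by (R1) their absolute inner products tend to $\kappa-\mathcal E'$. So one of the $2^K$ vectors $K^{-1}\sum\pm\mathbf x^l$ has squared error at most $n(\mathcal E'+2\kappa/K)$ w.h.p. The same holds in the true model, because $D_n=O(1)$ and $P(E)\le(D(P\|Q)+\log2)/\log(1/Q(E))$.

Project the candidates onto the ball $\mathcal B$ of radius $\sqrt{2\kappa n}$, which contains $\mathbf x_0$ w.h.p. On the unused rows, the mean of $(\mathbf y-\mathbf M\mathbf x)_i^2$ for each candidate equals a common constant plus $(1-v)\|\mathbf x-\mathbf x_0\|^2/n+o_P(1)$. Select the minimizer. Its loss is uniformly integrable, so its MSE is at most $\mathcal E'+2\kappa/K+o(1)$. Let $K\to\infty$ and $\mathcal E'\to\mathcal E$. ∎

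### 5.4. A local limit estimate

**Lemma 4.** *(a) If $p_{X_0}$ has a density, $\sigma\to0$ and $\log(1/\sigma)=o(n)$, then $D_n=o(n)$.*

*(b) In the setting of Theorem 2, $D_n\le m\,\mathrm{Cap}(\beta)+o(n)$.*

*Proof.* Let $\nu$ be an independent variable. In case (a) it is $\mathcal N(0,\sigma^2)$. In case (b) it is uniform on $[-\ell/2,\ell/2]$, with $\ell=b/(\gamma\sqrt n)$. Let $p$ be the density of $r_1+\nu$ given $(\mathbf x_0,\mathbf A)$, and write $\varphi=\varphi_{\kappa v}$.

Let $G,G'$ be conditionally independent copies given $U$. The characteristic function of $X(G-G')$ is $\chi(\omega)=\mathbb E|\mathbb E[e^{\mathrm i\omega XG}|X,U]|^2$, and its variance is $2\kappa v$. By Plancherel's identity,
$$2\pi\,\mathbb E\|p\|_2^2=\int|\hat\nu(\omega)|^2\chi(\omega/\sqrt n)^n\,d\omega .$$
For small $c$, the range $|\omega|\le c\sqrt n$ contributes $2\pi\|\varphi\|_2^2+o(1)$ by dominated convergence.

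In case (a), $X(G-G')$ has an absolutely continuous component. Hence $\sup_{|\omega|\ge c}\chi<1$, and the rest of the integral is $O(e^{-c'n}/\sigma)=o(1)$.

In case (b), $X(G-G')$ has maximal span $b/\gamma$, because the posterior and prior of $W$ are equivalent. Also $\sum_{l\in\mathbb Z}|\hat\nu(\omega+2\pi l/\ell)|^2=1$. So the whole integral equals $\int_{-\pi/\ell}^{\pi/\ell}\chi(\omega/\sqrt n)^nd\omega$. This has the same limit, since $\chi<1$ away from zero on this period.

In both cases the central limit theorem gives $\mathbb E\int p\varphi\to\|\varphi\|_2^2$. Thus $\mathbb E\|p-\varphi\|_2^2\to0$. Use $p\log p\le p\log\varphi+p^2/\varphi-p$ on $[-R,R]$ and $p\log p\le p^2$ outside. Letting $n\to\infty$ and then $R\to\infty$ gives
$$\mathsf H_d(r_1+\nu|\mathbf x_0,\mathbf A)\ge\tfrac12\log(2\pi e\kappa v)-o(1). \tag{7}$$
With (5), this proves (a).

In case (b), given $(\mathbf x_0,\mathbf A)$, we have $r_1=\text{const}+\ell N$ with $N$ an integer. The left side of (7) is $\log\ell+\mathsf H(N|\mathbf x_0,\mathbf A)$. Splitting $N+\beta z_1$ into its fractional and integer parts gives
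$$\mathsf H_d(y_1|\mathbf x_0,\mathbf A)\ge\log\ell-\mathrm{Cap}(\beta)+\mathsf H(N|\mathbf x_0,\mathbf A).$$
Now (5) and (7) prove (b). ∎

### 5.5. Proof of Theorem 2

Fix $t\ge0$ and a small $\eta>0$. Write $\Sigma_t=\mathsf H(X)-\mathcal I(\delta+t)$, $g=g_\beta$ and $\mathrm{Cap}=\mathrm{Cap}(\beta)$. From $(\mathbf y,\mathbf A,R_t)$ we construct a set $\mathcal S$ such that w.h.p.
$$\mathbf x_0\in\mathcal S,\qquad|\mathcal S|\le1+e^{n(\Sigma_t-\delta\mathrm{Cap}+5\eta)}. \tag{8}$$

**Step 1: a coarse list.** Append the rows of $R_t$ to $\mathbf y$ and $\mathbf M$. For $\mathbf x$ with entries in the signal alphabet, put
$$F(\mathbf x)=-\log\mathbb P(\mathbf x_0=\mathbf x)+\frac{\|\mathbf y-\mathbf M\mathbf x\|^2}{2\Delta},\qquad\mathcal Z=\sum_{\mathbf x}e^{-F(\mathbf x)}.$$
We claim that $\frac1n\log\mathcal Z\to-\mathcal I(\delta+t)-(\delta+t)/2$ in probability. The coupling of Lemma 1 changes $F$ uniformly by $o_P(n)$, so we may work in the reference model. There (R1) gives convergence of the mean, and it remains to show concentration.

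Deleting row $i$ increases $\log\mathcal Z$. By Jensen's inequality, the increase is at most the mean of $(\tilde{\mathbf y}-\mathbf M\mathbf x)_i^2/2\Delta$ under the posterior without that row. This has a bounded second moment, so the Efron–Stein inequality gives $\mathrm{Var}(\log\mathcal Z|\mathbf x_0)=O(n)$.

Further, $\mathbb E[\log\mathcal Z|\mathbf x_0]$ is permutation invariant. It is $C\sqrt n$-Lipschitz, because the alphabet and $\mathbb E\|\mathbf M\|^2$ are bounded. After a permutation, two independent signals differ in $O(\sqrt n)$ entries on average. The claim follows.

Define $\mathcal L_\eta=\{\mathbf x:F(\mathbf x)\le n[\mathsf H(X)+(\delta+t)/2+\eta]\}$. By the law of large numbers and the claim, w.h.p.
$$\mathbf x_0\in\mathcal L_\eta,\qquad|\mathcal L_{2\eta}|\le e^{n(\Sigma_t+3\eta)}.$$

**Step 2: a modular test.** For the $m$ original rows, put
$$\psi_i(\mathbf x)=\frac1b\Big(\gamma\sqrt n\,y_i-\sum_j(\sqrt nA_{ij}-\epsilon w_0)x_j\Big)\bmod1,\qquad\Lambda(\mathbf x)=\sum_{i\le m}\log g(\psi_i(\mathbf x)).$$
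Since $\epsilon(W_{ij}-w_0)x_{0j}\in b\mathbb Z$, we have $\psi_i(\mathbf x_0)=\beta z_i\bmod1$. Hence $\Lambda(\mathbf x_0)/n\to\delta\mathrm{Cap}$ in probability. The set
$$\mathcal S=\{\mathbf x\in\mathcal L_\eta:\Lambda(\mathbf x)\ge n(\delta\mathrm{Cap}-\eta)\}$$
therefore contains $\mathbf x_0$ w.h.p.

**Step 3: nearby competitors.** Condition on $\mathbf x_0$. There are $e^{o(n)}$ vectors with $0<\|\mathbf x-\mathbf x_0\|^2<n^{3/4}$. For each of them, the shifts $\xi_i=\psi_i(\mathbf x)-\psi_i(\mathbf x_0)$ are iid and independent of $\mathbf z$. They contain a Gaussian summand of variance at least $(\gamma a/b)^2$, so their density on the circle is uniformly bounded.

The function $B(\xi)=\int_0^1\sqrt{g(u)g(u+\xi)}\,du$ is continuous and is less than one for $\xi\ne0$. Therefore
$$\mathbb Ee^{(\Lambda(\mathbf x)-\Lambda(\mathbf x_0))/2}=(\mathbb EB(\xi_1))^m\le e^{-cn}.$$
By a union bound, w.h.p. all these vectors have $\Lambda(\mathbf x)\le\Lambda(\mathbf x_0)-cn$. For $\eta<c$, none lies in $\mathcal S$.

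**Step 4: distant competitors.** The list and the test both depend on $\mathbf A$, so we first decouple them. Use (4) with $\theta=n^{-1/4}$. Replace $\mathbf Z$ by an independent copy, obtaining $\mathbf y''$, $\mathbf M''$ and lists $\mathcal L''$ with the original distribution.

We have $\|\mathbf y-\mathbf y''\|=o_P(\sqrt n)$. The continuity of $f$, the moments of $f(U)$ and (R4) give $\mathbb E\|\mathbf M-\mathbf M''\|\to0$. Hence $\mathcal L_\eta\subset\mathcal L''_{2\eta}$ w.h.p.

Condition on everything except $\mathbf Z$, which fixes $\mathcal L''_{2\eta}$. If $\|\mathbf x-\mathbf x_0\|^2\ge n^{3/4}$, the $\psi_i(\mathbf x)$ are independent wrapped Gaussians of variance at least $cn^{1/4}$. Their joint density is at most $2$ for large $n$, so $\mathbb E_{\mathbf Z}e^{\Lambda(\mathbf x)}\le2$. Thus $\mathbf x$ passes the test with probability at most $2e^{-n(\delta\mathrm{Cap}-\eta)}$. Summing over $\mathcal L''_{2\eta}$ and applying Markov's inequality proves (8).

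**Step 5: conclusion.** If $\delta\mathrm{Cap}>\Sigma_0$, take $t=0$ and $\eta$ small. Then $\mathcal S=\{\mathbf x_0\}$ w.h.p., which proves (b).

For any $\beta$, (8) and Fano's inequality for lists give
$$\mathsf H(\mathbf x_0|\mathbf y,\mathbf A,R_t)\le n(\Sigma_t-\delta\mathrm{Cap})_++o(n).$$
Lemmas 2 and 4(b), with (R1), give
$$\mathsf H(\mathbf x_0|\mathbf y,\mathbf A)\ge n(\Sigma_0-\delta\mathrm{Cap})_+-o(n).$$
At $t=0$ these prove the mutual information formula. If $\delta\mathrm{Cap}<\Sigma_0$, subtracting them for small $t$ gives (6). Lemma 3 and Theorem 1 then prove (a). ∎

### 5.6. A small-ball estimate

From now on, assume the setting of Theorem 3 and use (4) with a small constant $\theta$. Put $\bar{\mathbf U}=\sqrt n\mathbf A-\gamma\theta\mathbf Z$. Let $\Pi$ be the law of $\mathbf W$ given $\bar{\mathbf U}$, which is a product over the entries. Note that $(\mathbf x_0,\mathbf W,\bar{\mathbf U})$ is independent of $\mathbf Z$.

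Let $h_\theta=\mathsf H(W)-I(W_{11};\bar U_{11})$. By data processing, $h_\theta\le h$. By continuity of the Gaussian channel information, $h_\theta\to h$ as $\theta\to0$.

**Lemma 5.** *Fix $0<h'<h$. For every sufficiently small $\theta$, w.h.p. the following holds for all $u\ge\sigma$:*
$$\int e^{-\|(\mathbf W'-\mathbf W)\mathbf x_0\|^2/u^2}\,\Pi(d\mathbf W')\le e^{Cn\log n}\,(e^{-\kappa h'n}+u)^m. \tag{9}$$

*Proof.* Let $\pi_{ij}=\Pi(|W'_{ij}-W_{ij}|\le\zeta)$. By monotone convergence, $\mathbb E[-\log\pi_{ij}]\to h_\theta$ as $\zeta\to0$. Fix $\theta$ and $\zeta$ so that this mean exceeds $h'$.

In each row, the variables $-\mathbb 1_{j\in S}\log\pi_{ij}$ are iid and non-negative. The lower-tail Chernoff bound shows that w.h.p. $\prod_{j\in S}\pi_{ij}\le e^{-\kappa h'n}$ for every $i$.

The integral in (9) factors over the rows. In row $i$, this product bounds the part where $|W'_{ij}-W_{ij}|\le\zeta$ for all $j\in S$. On the remaining part, some non-zero $x_{0j}$ has a coefficient larger than $\zeta$ in absolute value. Its density is bounded, so this part has expectation at most $Cu$.

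By Markov's inequality, w.h.p. this part is at most $n^3u$ for all rows and all $O(n)$ dyadic values $u\in[\sigma,1]$. Monotonicity covers the other $u\le1$, and the case $u>1$ is trivial. ∎

### 5.7. Proof of Theorem 3(a)

Choose $h'\in(0,h)$ with $(\delta-\kappa)\rho<\delta\kappa h'$. Set
$$L=\lceil n^{2/3}\rceil,\qquad\tau=e^{-L},\qquad\sigma_1=e^{-2L},\qquad u_0=e^{-\log^2n}.$$
Let $T$ consist of $S$ and the rounding of $\mathbf x_0$ to $n^{-1}\mathbb Z^n$. Let $\mathbf z'$ be a fresh standard Gaussian vector. We will prove
$$d_{\rm TV}\big((T,\mathbf A,\mathbf y),\,(T,\mathbf A,\mathbf y+\sigma_1\mathbf z')\big)\to0. \tag{10}$$

This suffices. The second model satisfies (3), by Lemmas 3 and 4(a) and Theorem 1. The support loss is bounded and depends on $\mathbf x_0$ only through $T$. After projecting estimates onto $\mathcal B$, the squared loss agrees with such a loss up to $o(1)$ in expectation.

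Let $\mathcal A$ be the event that (9) holds, $\|\mathbf G^0\|\le C\sqrt n$, $\|\mathbf x_0\|_\infty\le n$ and $|k-\kappa n|\le n^{2/3}$. It holds w.h.p. and is independent of $\mathbf Z$. On $\mathcal A$, the variable $T$ takes $e^{O(n\log n)}$ values.

Given $(\bar{\mathbf U},\mathbf Z)$, let $p_T$ be the sub-probability density of $\mathbf y$ restricted to $\mathcal A$ and to a given value of $T$. Let $\Gamma_\tau$ denote convolution with $\varphi_\tau$.

**Step 1: a second moment identity.** Let $(\mathbf x',\mathbf W')$ be an independent copy of $(\mathbf x_0,\mathbf W)$ given $(\bar{\mathbf U},\mathbf Z)$, with corresponding $\mathcal A'$ and $T'$. The two noiseless measurement vectors differ by $\mathbf w+\theta\mathbf Z(\mathbf x_0-\mathbf x')/\sqrt n$, where
$$\mathbf w=\frac{\epsilon(\mathbf W'-\mathbf W)\mathbf x_0}{\gamma\sqrt n}+\frac{\bar{\mathbf U}-\epsilon\mathbf W'}{\gamma\sqrt n}(\mathbf x_0-\mathbf x').$$
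Expanding the square and averaging over $\mathbf Z$ gives
$$\sum_T\mathbb E\|(I-\Gamma_\tau)^Lp_T\|_2^2=\mathbb E\big[\mathbb 1_{\mathcal A\cap\mathcal A'\cap\{T=T'\}}\Psi_\lambda(\mathbf w)\big]. \tag{11}$$
Here $\Psi_\lambda=(I-\Gamma_\tau)^{2L}\varphi_\lambda$ and $\lambda=2\sigma^2+\theta^2\|\mathbf x_0-\mathbf x'\|^2/n$.

**Step 2: distant pairs.** Suppose $\|\mathbf x_0-\mathbf x'\|>u_0$. The Fourier transform of $\Psi_\lambda$ is bounded by $(\tau\|\boldsymbol\omega\|^2/2)^{2L}e^{-\lambda\|\boldsymbol\omega\|^2/2}$. Integrating, we obtain for large $n$
$$\|\Psi_\lambda\|_\infty\le\lambda^{-m/2}\big(\tau(m+4L)/\lambda\big)^{2L}\le e^{O(n\log^2n)-2L^2}\le e^{-n^{4/3}}.$$

**Step 3: nearby pairs.** For the remaining pairs, use $|\Psi_\lambda|\le\sum_j\binom{2L}j\varphi_{\lambda+j\tau}$. On $\mathcal A'$, the second term of $\mathbf w$ has squared norm at most $Cn\lambda$. So for every $\lambda'\ge\lambda$,
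$$\varphi_{\lambda'}(\mathbf w)\le e^{Cn}\lambda'^{-m/2}\exp\Big(-\frac{\|(\mathbf W'-\mathbf W)\mathbf x_0\|^2}{Cn\lambda'}\Big).$$
By (9), the $\Pi$-average of the right side is at most $e^{O(n\log n)}(1+e^{-\kappa h'n}/\sqrt\lambda)^m$.

The probability that $\mathbf x'$ has support $S$ and lies within distance $u$ of $\mathbf x_0$ is at most $(Cu)^k$. Split the nearby pairs into the ball of radius $\sigma$ and $O(n)$ dyadic shells. On the piece with outer radius $u$, we have $\sqrt\lambda\ge cu/\sqrt n$. Their total contribution is therefore at most
$$e^{O(n\log n)}\max_{\sigma\le u\le2u_0}\ \max_{|k-\kappa n|\le n^{2/3}}\big(u^k+u^{k-m}e^{-\kappa h'nm}\big).$$
The first term in the maximum is at most $e^{-cn\log^2n}$. The second is at most
$$\exp\big(n^2[(\delta-\kappa)_+\rho-\delta\kappa h'+o(1)]\big)\le e^{-cn^2}.$$
Hence (11) is at most $e^{-cn\log^2n}$.

**Step 4: total variation.** The ball of radius $n^4$ in $\mathbb R^m$ has volume $e^{O(n\log n)}$. Outside it, Gaussian tails on $\mathcal A$ bound the expected integral of $\sum_T|(I-\Gamma_\tau)^Lp_T|$ by $2^Le^{-n}$. Applying Cauchy–Schwarz inside the ball gives
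$$\sum_T\mathbb E\|(I-\Gamma_\tau)^Lp_T\|_1\to0.$$
By the binomial theorem, $p_T=(I-\Gamma_\tau)^Lp_T+\Gamma_\tau q_T$ with $\|q_T\|_1\le2^L\|p_T\|_1$. Also $\|\varphi_\tau-\varphi_{\tau+\sigma_1^2}\|_1\le\sigma_1\sqrt{m/\tau}$. Therefore
$$\sum_T\mathbb E\|p_T-\Gamma_{\sigma_1^2}p_T\|_1\le o(1)+2^L\sigma_1\sqrt{m/\tau}\to0.$$
Since $\mathbb P(\mathcal A)\to1$ and $\mathbf A$ is a function of $(\bar{\mathbf U},\mathbf Z)$, this proves (10). ∎

### 5.8. Proof of Theorem 3(b)

Here $\delta>\kappa$, and $W$ has a mass function $P_W$ with finite entropy. Fix a small $\eta>0$. Consider pairs $(\mathbf x,\mathbf W')$, where the columns of $\mathbf W'$ are indexed by $S(\mathbf x)$. On those columns put $\mathbf H'=(\mathbf A-\epsilon\mathbf W'/\sqrt n)/\gamma$. Call a pair *feasible* if:

1. $||S(\mathbf x)|-\kappa n|\le\eta n$, and $n^{-2}\le|x_j|\le n$ on $S(\mathbf x)$;
2. $-\sum\log P_W(W'_{ij})+\frac n2\|\mathbf H'\|_F^2\le n^2[\delta\kappa(\mathsf H(W)+\frac12)+\eta]$;
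3. $\|\mathbf y-\mathbf H'\mathbf x\|\le n\sigma$.

The estimator returns $\mathbf x$ from any feasible pair. The true pair is feasible w.h.p., so it remains to exclude inaccurate ones.

**Step 1: counting error matrices.** For each entry,
$$-\log\Pi(W'_{ij})=-\log P_W(W'_{ij})+\frac{(\sqrt nH'_{ij}-\theta Z_{ij})^2}{2(1-\theta^2)}+V_{ij},$$
where the normalizer $V_{ij}$ depends only on $\bar U_{ij}$. Evaluating at the true error gives $\mathbb EV_{ij}=h_\theta-\mathsf H(W)-\frac12$. The law of large numbers in $L^1$ gives $\sum_j|\sum_i(V_{ij}-\mathbb EV_{ij})|=o_P(n^2)$.

Condition 2 implies $\|\mathbf H'\|_F\le C\sqrt n$, and $\|\mathbf Z\|_F\le Cn$ w.h.p. Consequently, w.h.p. every feasible pair satisfies
$$\Pi(\mathbf W')\ge e^{-Qn^2},\qquad Q=\delta\kappa h+C(\eta+\theta), \tag{12}$$
with $C$ independent of $\eta$ and $\theta$. Let $\mathcal M$ be the set of all supports of size at most $(\kappa+\eta)n$, each paired with a matrix satisfying (12). It depends only on $\bar{\mathbf U}$, and $|\mathcal M|\le2^ne^{Qn^2}$.

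**Step 2: one error matrix.** Condition on everything except $\mathbf Z$. Fix a member of $\mathcal M$ and a scale $u\ge e^{-\rho'n}$. The vectors on its support with $u\le\|\mathbf x-\mathbf x_0\|\le2u$ contain a $\sigma$-net of size $(Cu/\sigma)^{(\kappa+\eta)n}$. If one of these vectors is feasible, some net point has residual at most $2n\sigma$.

At a fixed net point, $\mathbf y-\mathbf H'\mathbf x$ equals $\theta\mathbf Z(\mathbf x_0-\mathbf x)/\sqrt n$ plus a constant vector. It is that small with probability at most $(Cn^2\sigma/u)^m$. So this member of $\mathcal M$ yields a feasible vector at scale $u$ with probability at most
$$e^{O(n\log n)}(\sigma/u)^{m-(\kappa+\eta)n}. \tag{13}$$

**Step 3: the union bound.** If $u\ge n^{-3}$, summing (13) over $\mathcal M$ gives at most
$$\exp\big(n^2[\delta\kappa h-(\delta-\kappa)\rho+O(\eta+\theta)]\big). \tag{14}$$

If $u<n^{-3}$, condition 1 forces $S(\mathbf x)=S$. The identity
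$$(\mathbf H-\mathbf H')\mathbf x_0=(\mathbf y-\mathbf H'\mathbf x)-\sigma\mathbf z+\mathbf H'(\mathbf x-\mathbf x_0)$$
then shows, on the w.h.p. event $\|\mathbf z\|\le n$, that feasibility requires $\|(\mathbf W'-\mathbf W)\mathbf x_0\|\le n^2u$. This condition does not involve $\mathbf Z$. By (9) and (12), the number of members of $\mathcal M$ with support $S$ that satisfy it is at most
$$e^{Qn^2+O(n\log n)}(e^{-\kappa h'nm}+u^m).$$
Multiply this by (13). The term containing $u^m$ is bounded by (14). The other term is at most
$$\exp\big(n^2[\delta\kappa(h-h')-(\delta-\kappa)(\rho-\rho')+O(\eta+\theta)]\big).$$

Choose $h'$ close to $h$, and then $\eta$ and $\theta$ small. Both exponents are then negative. By condition 1 there are only $O(n)$ dyadic scales. Hence w.h.p. every feasible $\mathbf x$ lies within $e^{-\rho'n}$ of $\mathbf x_0$, and condition 1 gives $S(\mathbf x)=S$. ∎

## 6. Conclusion

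For an iid Gaussian matrix with independent iid errors, we identified the best MSE that any estimator can reach when $\mathrm{SNR}=o(n)$. This floor ends at an explicit linear SNR for lattice errors and finite lattice signals. For non-zero entries with a bounded density, it ends at an explicit exponential SNR, provided the errors have finite entropy and $\delta>\kappa$. We have not treated the critical points $\beta=\beta_*$ and $\rho=\rho_*$, and we do not know whether a polynomial-time estimator can reach either threshold.
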